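\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb, amsmath, amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Calibrated Dantzig Selectors of polynomial size\\
can be far from minimax in transduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}

\maketitle

\begin{abstract}
We consider Gaussian linear regression with $p$ covariates, when the objective is to predict the
labels of a given set of points. The transductive LASSO and Dantzig Selector of Alquier and Hebiri
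project the origin on a polyhedral confidence region adapted to these points. We ask how far they
can be improved by a better region. Our lower bounds hold for every symmetric region described by a
linear or second-order cone program of size $N$, with auxiliary variables allowed, provided that
the threshold is at least twice the median noise level. The distance used for the projection is
arbitrary, and a linear debiasing step may follow.

We construct sparse problems with an \emph{orthogonal} labeled design on which all these estimators
fail. For every $a$, size $p^{a}$ can lose a power of $p$ with respect to the minimax risk. For
every $b\geq1$, size $\exp(p^{1/(1000b)})$ can lose a factor $\log^{b}p$. On the same problems, the
Dantzig Selector with one additional operator norm constraint gains these factors. We also give an
explicit, ill-conditioned design for which the minimax risk over an $\ell_1$ ball is
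$p^{1/3+o(1)}$, while the best risk of such an estimator of polynomial size is $p^{1/2+o(1)}$.
No complexity assumption is used.
\end{abstract}

\tableofcontents

\section{Introduction}

Many estimators for high dimensional regression are built on one pattern. A list of constraints
says which residuals look like noise, and one returns the simplest parameter whose residual
satisfies them. This is the definition of the Dantzig Selector \cite{CT07}, and it is the dual form
of the LASSO \cite{Tib96}. We study the limits of this pattern in the model
\begin{equation}
\label{model}
Y=X\beta^{*}+\sigma\varepsilon,
\end{equation}
where $X$ is a deterministic $n\times p$ matrix whose columns satisfy $X_j'X_j=n$, the level
$\sigma>0$ is known, and $\varepsilon$ has the standard Gaussian law $\gamma$ on $\R^{n}$. In the
transductive setting \cite{Vap98}, we are also given an $m\times p$ matrix $Z$ and we have to
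estimate $Z\beta^{*}$. The risk of an estimator $\hat w=\hat w(Y)$ over a set $\Theta$ is
$$
\cR(\hat w,\Theta)=\sup_{\beta^{*}\in\Theta}\frac1m\,\E\|\hat w-Z\beta^{*}\|_2^{2}.
$$
The sets of interest are $B_0(s)=\{\beta:\|\beta\|_0\leq s\}$ and
$B_1(R)=\{\beta:\|\beta\|_1\leq R\}$. For a matrix $T$, we write $\|T\|_{S_r}$ for the $\ell_r$
norm of its singular values and $\|T\|_{\op}$ for the largest one. The letters $c$ and $C$ denote
positive universal constants, which may change from line to line.

Alquier and Hebiri \cite{AH09} proposed to adapt the constraints to $Z$. Their estimators are
indexed by a matrix $A$, use $p$ two-sided linear constraints, and satisfy Sparsity Inequalities
under a restricted eigenvalue assumption on $A'A$. Further upper bounds for transductive versions
of the LASSO are given in \cite{BDGP18}, and in \cite{TM20} for a single new point. Juditsky and
Nemirovski \cite{JN20} allow any list of linear constraints and optimize over the list. They show
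that the resulting polyhedral estimates are nearly minimax in many cases, for instance over
intersections of centered ellipsoids. When $Z$ has one row and $\Theta$ is convex and compact, a
single linear statistic is already optimal up to a constant \cite{Don94}. The recent paper
\cite{JN26} optimizes the constraints of a Dantzig Selector for the recovery of a linear image of a
sparse vector, with no assumption on the design. One may therefore hope that, for every pair
$(X,Z)$, some list of polynomially many constraints is minimax up to logarithmic factors.

The lower bounds that we know for $\ell_1$ methods do not decide this question. Zhang, Wainwright
and Jordan prove a gap in prediction risk for polynomial time estimators with a sparse output,
under a complexity assumption \cite{ZWJ14}, and for least squares with a separable penalty
\cite{ZWJ17}. Kelner, Koehler, Meka and Rohatgi \cite{KKMR21} give random designs on which the
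LASSO fails with every preconditioner. Pathak and Ma \cite{PM24} show that the LASSO can lose a
power of $n$ in estimation risk. Their remedy is the soft-thresholded least squares estimator,
which is the member $A=\sqrt n I$ of the family of \cite{AH09}. All these results rest on a badly
conditioned labeled design.

In this paper we show that the hope fails even when $X'X=nI$. We work with a class of estimators,
called selectors, which contains those of \cite{AH09} for every $A$ and allows any symmetric region
described by a linear or second-order cone program. The main restriction is calibration: the region
must contain the noise with probability at least $1/2$, with some margin. Estimators tuned below
the noise level are not covered.

The paper is organized as follows. Section~\ref{prelim} defines selectors and shows that auxiliary
variables and conic constraints are of little help to them. Section~\ref{easy} contains the main
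result: with an orthogonal labeled design, selectors of polynomial size can lose a power of $p$,
and no size $\exp(p^{o(1)})$ guarantees a polylogarithmic loss. A small semidefinite program
achieves the improvement. Section~\ref{hard} treats a correlated design and an $\ell_1$ ball, where
we find both rates up to a factor $p^{o(1)}$. The proofs are gathered in Section~\ref{proofs}.

\section{Preliminaries}
\label{prelim}

Let us recall the estimators of \cite[Section 3]{AH09}, for injective matrices $X$ and $A$. Both
are projections of the origin on the region
\begin{equation}
\label{region}
\left\{\beta:\ \left\|\Xi_A^{-1}A'A(X'X)^{-1}X'(Y-X\beta)\right\|_\infty\leq\lambda\right\}.
\end{equation}
The diagonal matrix $\Xi_A$ gives norm $\sqrt n$ to each row of the matrix applied to the residual.
The distance is $\|\beta\|_1$ for the Dantzig Selector and $\|A\beta\|_2$ for the LASSO. The
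Sparsity Inequalities of that section use $\lambda=2\sigma\sqrt{2n\log(p/\eta)}$. This is twice a
value at which \eqref{region} contains $\beta^{*}$ with probability at least $1-\eta$.

We first enlarge the class of regions.

\begin{dfn}
\label{size}
A set $\cC\subset\R^{n}$ has size at most $N$ if, for some $l$,
$$
\cC=\left\{x:\ \exists z\in\R^{l},\ B_i(x,z)\succeq0\ \text{ for } i=1,\ldots,N\right\},
$$
where the $B_i$ are affine maps with values in the symmetric $2\times2$ matrices.
\end{dfn}

A linear equality, or a two-sided linear inequality, is one diagonal block. The constraint
$(u_1^2+u_2^2)^{1/2}\leq v$ is the block
$\bigl(\begin{smallmatrix}v+u_1&u_2\\u_2&v-u_1\end{smallmatrix}\bigr)$. By chaining such blocks, a
Euclidean norm constraint in $\R^{n}$ has size at most $n$. So the definition covers the feasible
sets of linear and second-order cone programs, and their projections.

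\begin{dfn}
\label{selector}
An estimator $\hat w$ is a selector of size $N$ and margin $\delta\in(0,1]$ if there are a matrix
$F$ and a set $\cC$ of size at most $N$, with $\cC=-\cC$ and $\gamma(\cC)\geq1/2$, such that
$$
\hat w(Y)=FY\qquad\text{whenever } Y\in(1+\delta)\sigma\cC .
$$
\end{dfn}

The set $\cC$ and the matrix $F$ may depend on $X$, $Z$, $\Theta$ and $\sigma$ in any way. Nothing
is assumed on $\hat w$ outside of $(1+\delta)\sigma\cC$. The basic example is
$\hat w=Z\hat\beta$, where
\begin{equation}
\label{generic}
\hat\beta\in\left\{
\begin{array}{l}
\arg\min_{\beta\in\R^{p}}\ \mathrm{pen}(\beta)\\[1mm]
\text{s.t. } Y-X\beta\in(1+\delta)\sigma\cC,
\end{array}\right.
\end{equation}
and $\mathrm{pen}$ is any function, convex or not, whose only minimizer is $0$. Here $F=0$. The
class contains in particular:
\begin{itemize}
\item {\bf the estimators of \cite[Section 3]{AH09}}, for every $A$ and every
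$\lambda\geq2\sigma\sqrt{2n\log(2p)}$. They have size $p$ and margin $1$;
\item {\bf the $\ell_1$-minimizing polyhedral estimates of \cite{JN26}}, for a signal set
containing $0$ and $N$ contrasts calibrated by a union bound at a level $\eta\leq1/4$. Comparing
the Gaussian quantiles of orders $1/(4N)$ and $1/(2N)$ gives the margin $c/\log(2N)$;
\item {\bf two-step procedures} that start from \eqref{generic} and leave a null fit unchanged,
such as refitting on the selected variables;
\item {\bf debiased estimators} $Z\hat\beta+F(Y-X\hat\beta)$ with $\hat\beta$ as in
\eqref{generic}, and all linear estimators.
\end{itemize}

A set of size $N$ may have exponentially many facets, or a curved boundary. The next proposition
says that, if its Gaussian measure is large, it still contains every vector on which $3N$ linear
forms are small.

\begin{prop}
\label{lift}
Let $\cC=-\cC\subset\R^{n}$ have size at most $N\geq1$, with $\gamma(\cC)\geq1/3$. There are
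vectors $h_1,\ldots,h_{3N}$ of Euclidean norm at most $1$ such that
$$
\left\{x\in\R^{n}:\ \max_{i\leq3N}|h_i'x|\leq\frac{c}{\sqrt{\log(2N)}}\right\}\subset\cC .
$$
\end{prop}

The proof correlates the slack of each constraint with the noise. The use of slacks to study
projections of polyhedra goes back to Yannakakis \cite{Yan91}. Fawzi \cite{Faw21} controls their
low degree components by hypercontractivity, in order to bound the size of polyhedral
approximations of the semidefinite cone. Our argument is in the same spirit.

\section{The ``easy case'': an orthogonal labeled design}
\label{easy}

\subsection{Definition of the design and of the estimator}

Let $d$ be a large integer and $k\geq2$ an even integer. We put
$$
M=d^{k},\qquad n=p=M^{3},\qquad s=\lfloor M^{15/8}\rfloor=\lfloor p^{5/8}\rfloor,
\qquad X=\sqrt n\,I_p .
$$
Given sign vectors $a_j^{(i)}\in\{-1,1\}^{d}$, for $i\leq k$ and $j\leq p$, let $W$ be the
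$M\times p$ matrix with columns
$$
W_j=a_j^{(1)}\otimes\cdots\otimes a_j^{(k)} .
$$
In other words, the new points are indexed by the cells of a factorial layout with $k$ factors, and
each covariate is a product of $k$ signs. The matrix $Z$ consists of $X$ followed by $M^{2}$ copies
of $W$. Thus $m=2n$ and
\begin{equation}
\label{gram}
\frac{Z'Z}{m}=\frac12\left(I+\frac{W'W}{M}\right).
\end{equation}
The columns of $X$ and $Z$ are normalized and both kernels are trivial. The restricted eigenvalue
assumption of \cite[Section 3]{AH09} holds, for every support, with constant $1$ for $X$ and $1/2$
for $Z$.

We identify $\R^{M}$ with the $\sqrt M\times\sqrt M$ matrices, by letting the first $k/2$ factors
index the rows. Each $W_j$ is then a matrix of rank one.

\begin{dfn}
\label{spectral}
For $\lambda=4\sigma\sqrt{n\log p}$, the Spectral Dantzig Selector is
$$
\hat\beta^{Sp}\in\left\{
\begin{array}{l}
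\arg\min_{\beta\in\R^{p}}\ \|\beta\|_1\\[1mm]
\text{s.t. } \|X'(Y-X\beta)\|_\infty\leq\lambda\ \text{ and }\
\|WX'(Y-X\beta)\|_{\op}\leq4M^{7/4}\lambda .
\end{array}\right.
$$
We write $\hat\beta^{DS}$ for the usual Dantzig Selector, which has only the first constraint.
\end{dfn}

The second constraint is of the kind used in the matrix Dantzig Selector \cite{CP11}. The program
has $\mathcal O(p)$ linear inequalities and one semidefinite block of order $2p^{1/6}$.

\subsection{Theoretical results}

\begin{thm}
\label{mainthm}
There is a universal $d_0$ such that, for every $d\geq d_0$ and every even $k\geq2$, the sign
vectors can be chosen so that the following holds, with $\psi=\sigma^{2}s^{2}/(nM)$.
\begin{enumerate}
\item[(i)] Every selector $\hat w$ of size $N\leq\exp(kd^{1/16}/2)$ and margin $\delta$ satisfies
$$
\cR\bigl(\hat w,B_0(s)\bigr)\geq\delta^{2}\,\psi\,(c\log d)^{k}.
$$
\item[(ii)] The two estimators of Definition~\ref{spectral} satisfy
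\begin{align*}
\cR\bigl(Z\hat\beta^{DS},B_0(s)\bigr)&\leq\psi\,(C\log d)^{k}\log p,\\
\cR\bigl(Z\hat\beta^{Sp},B_0(s)\bigr)&\leq\psi\,\bigl(C(\log d)^{4/5}\bigr)^{k}\log p .
\end{align*}
\end{enumerate}
In particular, for every selector as in (i),
\begin{equation}
\label{ratio}
\cR\bigl(\hat w,B_0(s)\bigr)\geq\delta^{2}(\log d)^{k/6-1}\,
\cR\bigl(Z\hat\beta^{Sp},B_0(s)\bigr).
\end{equation}
\end{thm}

Two regimes are of interest: $d$ fixed and $k$ large, or $k$ fixed and $d$ large.

\begin{cor}
\label{maincor}
Consider the designs of Theorem~\ref{mainthm} and the risk over $B_0(s)$.
\begin{enumerate}
\item[(a)] For every $a\geq1$ there is $\kappa(a)>0$ such that, for infinitely many $p$, every
selector of size at most $p^{a}$ and margin at least $\log^{-2}p$ has a risk at least
$p^{\kappa(a)}$ times that of the Spectral Dantzig Selector.
\item[(b)] For every $b\geq1$ and infinitely many $p$, every selector of size at most
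$\exp(p^{1/(1000b)})$ and margin $\delta$ has a risk at least $\delta^{2}\log^{b}p$ times that of
the Spectral Dantzig Selector.
\end{enumerate}
\end{cor}

These are also lower bounds on the ratio to the minimax risk. So no choice of the matrix $A$ makes
the calibrated estimators of \cite{AH09} minimax here, and polynomially many optimized contrasts in
\cite{JN26} do not suffice either.

Let us explain the mechanism. Sparse vectors with entries at the noise level are mapped by $W$ into
a ball of a Schatten norm of order smaller than $2$. The image can therefore be long only if it has
a large singular value, which the operator norm constraint detects. Conversely, many sparse vectors
do have a long image, with a large component along a random tensor of rank one. A fixed linear form
has almost no chance to detect such a vector. A difficulty of the same nature, for mean estimation
in Schatten norms from statistical queries, was found in \cite{LNRW19}. Here the parameter has no
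matrix structure and the loss is Euclidean. The Schatten ball is created by the new points.

\begin{rmk}
The usual Dantzig Selector does not use $Z$ and matches (i), for $\delta=1$, up to a factor
$C^{k}\log p$. Adapting a selector of the allowed size to $Z$ can thus gain at most this factor,
whereas the spectral constraint lowers the power of $\log d$.
\end{rmk}

\section{An extension to a correlated design}
\label{hard}

\subsection{General remarks}

The exponent $\kappa(a)$ given by our proof of Corollary~\ref{maincor} is small, and it tends to
$0$ as $a$ grows. If $X$ is allowed to be ill-conditioned, one exponent works against all
polynomial sizes. We show this for the estimation objective of \cite{AH09}: we take $m=p$ and
$Z=\sqrt p\,I$, so that the loss is $\|\hat\beta-\beta^{*}\|_2^{2}$. The parameter set is an
$\ell_1$ ball. Hence the gap does not come from relaxing a nonconvex constraint, since a selector
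may impose $\beta\in\Theta$ exactly.

\subsection{An example: spikes and Walsh functions}

Let $Q=2^{l}$ with $l\geq1$, and $n=p=2Q^{2}$. Let $H$ be the orthogonal Walsh matrix indexed by
$\mathbb F_2^{2l}$, with entries $H_{uv}=(-1)^{u\cdot v}/Q$. We put
$$
J=\begin{pmatrix}0&H\\H&0\end{pmatrix},\qquad \Pi=\frac{I+J}{2},\qquad
X=\Pi+\sqrt{2p-1}\,(I-\Pi).
$$
The matrix $\Pi$ is the orthogonal projection on the vectors $(x,Hx)$. Its diagonal entries equal
$1/2$, so that $X_j'X_j=n$. The eigenvalues of $X'X$ are $1$ and $2p-1$.

\begin{thm}
\label{walsh}
For this design and $\Theta=B_1(\sigma\sqrt p)$, the following holds.
\begin{enumerate}
\item[(i)] Every selector $\hat w$ of size $N$ and margin $\delta$ satisfies
$$
\cR(\hat w,\Theta)\geq\delta^{2}\sigma^{2}\,p^{1/2}\exp\left(-C\sqrt{\log(N+p)}\right).
$$
\item[(ii)] The estimator of \cite{AH09} with $A=\sqrt nI$ and
$\lambda=2\sigma\sqrt{2n\log(2p)}$ has risk at most $C\sigma^{2}(p\log p)^{1/2}$.
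\item[(iii)] The infimum over all estimators satisfies
$$
c\,\sigma^{2}p^{1/3}\leq\inf_{\hat w}\cR(\hat w,\Theta)\leq C\sigma^{2}p^{1/3}(\log p)^{2/3}.
$$
\end{enumerate}
\end{thm}

On this example we know how far the estimator of \cite{AH09} can be improved. Among selectors of
polynomial size and fixed margin, the gain is at most $p^{o(1)}$. Among all estimators, it is
$p^{1/6+o(1)}$. A selector of fixed margin needs size $p^{c\log p}$, for large $p$, to come within
a factor $p^{1/7}$ of the minimax risk.

The hard vectors in (i) are indicators of subspaces. These are the binary analogues of the Dirac
combs of \cite{DS89}, and their abundance was used in \cite{BLLMR19} to study subsampled Walsh
matrices. The estimator in (iii) searches over a net of superpolynomial size. We do not know
whether its rate can be attained in polynomial time.

\section{Conclusion}

Projecting on a calibrated confidence region given by a linear or second-order cone program of
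polynomial size does not always yield the transductive minimax rate, even up to logarithmic factors
and with an orthogonal labeled design. On our orthogonal examples, one semidefinite constraint does
better than all these regions. The examples are worst cases with large constants, and they say
nothing about typical data. Two questions remain open here. The first is whether similar bounds
hold for thresholds below the noise level. The second is whether a fixed power of $p$ can be lost,
with an orthogonal labeled design, by all selectors of size $\exp(p^{c})$.

\section{Proofs}
\label{proofs}

We will use the following fact. If a random vector $G$ has a density at most $8$ with respect to
$\gamma$, then
\begin{equation}
\label{cov}
\mathrm{Cov}(G)\succeq cI .
\end{equation}
Indeed, for a unit vector $u$, the variable $u'G$ has a Lebesgue density at most $8/\sqrt{2\pi}$,
so its variance is bounded from below.

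\subsection{Proof of Proposition \ref{lift}}

\begin{proof}
For $x\in\cC$, let $z(x)$ be the point of smallest norm in the closed convex set
$\{z:B_i(x,z)\succeq0\text{ for all }i\}$. This is a Borel function of $x$. For $K$ large enough,
the symmetric set
$$
\{x\in\cC:\ \max(\|x\|_2,\|z(x)\|_2,\|z(-x)\|_2)\leq K\}
$$
has measure at least $1/4$. Let $G$ have the law $\gamma$ conditioned on this set, so that $G$ and
$z(G)$ are bounded and $\E G=0$. Put
$$
S_i=B_i(G,z(G))\succeq0,\qquad \bar S_i=\E S_i=B_i(0,\E z(G)).
$$
Almost surely, $S_i$ vanishes on the kernel of $\bar S_i$. With pseudo-inverses, we may therefore
define $R_i=\bar S_i^{-1/2}S_i\bar S_i^{-1/2}\succeq0$ and have
$S_i=\bar S_i^{1/2}R_i\bar S_i^{1/2}$ and $\E\tr R_i\leq2$.

By Markov's inequality, the event $\{\tr R_i\leq4N\text{ for all }i\}$ has probability at least
$1/2$. Let $\tilde\E$ be the expectation conditioned on it. Under $\tilde\E$, the vector $G$ has a
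density at most $8$ with respect to $\gamma$, so its covariance $\Gamma$ satisfies \eqref{cov}.

The matrices $R_i$ have $3N$ entries on or above the diagonal. Each such entry $\rho$ satisfies
$|\rho|\leq4N$ on the conditioning event, and $\tilde\E|\rho|\leq4$. Put
$\mu_\rho=\tilde\E[\rho\,(G-\tilde\E G)]$. Let $u$ be a unit vector, $g$ a standard Gaussian
variable and $\tau=\sqrt{2\log(2N)}$. Then
\begin{align*}
|u'\mu_\rho|&\leq\tilde\E\bigl[|\rho|\,|u'G|\bigr]+\tilde\E|\rho|\;\tilde\E|u'G|\\
&\leq4\tau+32N\,\E\bigl[|g|\mathbf 1_{|g|>\tau}\bigr]+32\ \leq\ 4\tau+48 .
\end{align*}
Hence $\|\Gamma^{-1}\mu_\rho\|_2\leq C\sqrt{\log(2N)}$. We take for the $h_i$ the vectors
$\Gamma^{-1}\mu_\rho$ divided by this bound. It remains to show that $x\in\cC$ as soon as
$|\mu_\rho'\Gamma^{-1}x|\leq1/2$ for every $\rho$.

For such an $x$, put $\zeta=(G-\tilde\E G)'\Gamma^{-1}x$. Then $\tilde\E\zeta=0$ and
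$\tilde\E[\zeta G]=x$. Let $z_x=\E z(G)+\tilde\E[\zeta z(G)]$. Since $B_i$ is affine,
$$
B_i(x,z_x)=\bar S_i+\tilde\E[\zeta S_i]
=\bar S_i^{1/2}\left(I+\tilde\E[\zeta R_i]\right)\bar S_i^{1/2}.
$$
The entries of the $2\times2$ matrix $\tilde\E[\zeta R_i]$ are of the form
$\mu_\rho'\Gamma^{-1}x$, so its operator norm is at most $1$. Thus $B_i(x,z_x)\succeq0$ for all
$i$, and $x\in\cC$.
\end{proof}

\subsection{A useful lemma}

Both lower bounds for selectors start from the following lemma.

\begin{lemma}
\label{reduction}
Let $\hat w$ be a selector of size $N$ and margin $\delta$, and let $\Theta$ be $B_0(s)$ or
$B_1(R)$. There is a set $\cD=-\cD$ of size at most $N+n$, with $\gamma(\cD)\geq1/3$, such that
$$
\cR(\hat w,\Theta)\geq\frac{c\,\delta^{2}}{m}\|Z\beta\|_2^{2}
\qquad\text{for every }\beta\in\Theta\text{ with }X\beta\in\sigma\cD .
$$
\end{lemma}

\begin{proof}
With $\cC$ and $F$ as in Definition~\ref{selector}, put
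$\cD=\cC\cap\{x:\|Fx\|_2\leq3\|F\|_{S_2}\}$. The new constraint bounds the Euclidean norm of
$(F'F)^{1/2}x\in\R^{n}$, so $\cD$ has size at most $N+n$. By Markov's inequality,
$\gamma(\cD)\geq1/2-1/9\geq1/3$.

Assume first that $\sigma\|F\|_{S_2}\geq\delta\|Z\beta\|_2/12$. At $\beta^{*}=0$, Inequality
\eqref{cov} gives
$$
\E\|\hat w\|_2^{2}\geq\sigma^{2}\E\left[\|F\varepsilon\|_2^{2}\mathbf 1_{\varepsilon\in\cC}\right]
\geq c\,\sigma^{2}\|F\|_{S_2}^{2},
$$
which is enough. Otherwise, take $\beta^{*}=\delta\beta\in\Theta$. On the event
$\{\varepsilon\in\cD\}$, convexity gives $Y\in(1+\delta)\sigma\cD$. Then
$\|\hat w\|_2=\|FY\|_2\leq6\sigma\|F\|_{S_2}\leq\|Z\beta^{*}\|_2/2$. So the error is at least
$\delta\|Z\beta\|_2/2$ with probability at least $1/3$.
\end{proof}

\subsection{Choice of the new points}

From now on we put
$$
t=\log d,\qquad \vartheta=\frac{\log t}{\log d},\qquad r=\frac{2}{1-\vartheta},\qquad
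r^{*}=\frac{2}{1+\vartheta}.
$$
The exponents $r$ and $r^{*}$ are conjugate, and $d^{\vartheta}=t$. We take $d_0$ so large that
$t\geq2$ and $\vartheta\leq1/4$.

We use the following consequence of Talagrand's concentration inequality
\cite[Theorem 4.7]{LT91}. If $a$ is uniform on $\{-1,1\}^{d}$ and $T_1,\ldots,T_d$ belong to a
normed space, then, for $t\geq1$,
\begin{equation}
\label{talagrand}
\Bigl(\E\Bigl\|\sum_la_lT_l\Bigr\|^{t}\Bigr)^{1/t}\leq\E\Bigl\|\sum_la_lT_l\Bigr\|
+C\sqrt t\sup_{\|x\|_2\leq1}\Bigl\|\sum_lx_lT_l\Bigr\| .
\end{equation}

With $\|T\|_{S_2}$ on the right-hand side, the next lemma is the classical moment bound for a
Rademacher chaos. The point is that the smaller norm $\|T\|_{S_r}$ suffices.

\begin{lemma}
\label{chaos}
Let $a^{(1)},\ldots,a^{(k)}$ be independent and uniform on $\{-1,1\}^{d}$. There is a universal
$C_0\geq1$ such that, for every $\sqrt M\times\sqrt M$ matrix $T$,
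$$
\left(\E\bigl|\langle T,a^{(1)}\otimes\cdots\otimes a^{(k)}\rangle\bigr|^{t}\right)^{1/t}
\leq(C_0\sqrt t)^{k}\,\|T\|_{S_r}.
$$
\end{lemma}

\begin{proof}
We first contract one factor. Let $T=(T_1,\ldots,T_d)$ be any matrix made of $d$ blocks of columns
of equal width, and put $T(x)=\sum_lx_lT_l=T\,(x\otimes I)$. Since
$\|x\otimes I\|_{\op}=\|x\|_2$, the supremum in \eqref{talagrand}, for the norm $S_r$, is at most
$\|T\|_{S_r}$.

For the mean, note that $U=(a\otimes I)/\sqrt d$ satisfies $U'U=I$ and $\E UU'=I/d$. Jensen's
inequality, applied to each vector of an eigenbasis of $U'T'TU$, gives
$$
\tr\left[(U'T'TU)^{r/2}\right]\leq\tr\left[U'(T'T)^{r/2}U\right].
$$
Taking expectations, we get $\E\|T(a)\|_{S_r}^{r}\leq d^{r/2-1}\|T\|_{S_r}^{r}$. As
$d^{1/2-1/r}=d^{\vartheta/2}=\sqrt t$, it follows that $\E\|T(a)\|_{S_r}\leq\sqrt t\,\|T\|_{S_r}$.
So \eqref{talagrand} yields
$$
\E\|T(a)\|_{S_r}^{t}\leq(C_0\sqrt t)^{t}\,\|T\|_{S_r}^{t}.
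$$
We apply this inequality to the $k/2$ column factors in turn, conditionally on those already
contracted. We then transpose and apply it to the $k/2$ row factors. The last matrix is the number
$\langle T,a^{(1)}\otimes\cdots\otimes a^{(k)}\rangle$.
\end{proof}

\begin{lemma}
\label{design}
Put $\tau=(e^{3}C_0\sqrt t)^{k}$. The sign vectors can be chosen so that $WW'\preceq4pI$ and
\begin{equation}
\label{schatten}
\|Wu\|_{S_{r^{*}}}\leq2\tau\|u\|_1+6M^{3/2}\|u\|_\infty\qquad\text{for all }u\in\R^{p}.
\end{equation}
\end{lemma}

\begin{proof}
Draw all the signs independently and uniformly. The columns $W_j$ are independent, have entries
$\pm1$, and satisfy $\E W_jW_j'=I$. So $\E\|WW'-pI\|_{S_2}^{2}\leq pM^{2}$, and $WW'\preceq4pI$
fails with probability at most $M^{2}/(9p)\leq1/9$.

The unit ball of $S_r$ has a $1/2$-net $\mathcal T$, for its own norm, with at most $5^{M}$ points.
Fix $T\in\mathcal T$. Lemma~\ref{chaos} and Markov's inequality give
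$$
\P\bigl(|\langle T,W_j\rangle|>\tau\bigr)\leq e^{-3kt}=1/p .
$$
So the number $n_T$ of indices $j$ with $|\langle T,W_j\rangle|>\tau$ is binomial with mean at most
$1$. Hence $\E e^{n_T}\leq e^{2}$ and $\P(n_T>3M)\leq e^{2-3M}$. As $5^{M}e^{2-3M}<1/2$, there is a
choice of signs for which $WW'\preceq4pI$ and $n_T\leq3M$ for all $T\in\mathcal T$.

Since $W_j$ has rank one, $|\langle T,W_j\rangle|\leq\sqrt M\|T\|_{\op}\leq\sqrt M$ for every $j$.
Therefore
$$
|\langle T,Wu\rangle|\leq\tau\|u\|_1+3M^{3/2}\|u\|_\infty\qquad\text{for all }T\in\mathcal T .
$$
By duality, $\|Wu\|_{S_{r^{*}}}$ is at most twice the maximum of the left-hand side over
$\mathcal T$.
\end{proof}

\subsection{Proof of Theorem \ref{mainthm} and of Corollary \ref{maincor}}

We fix $W$ as in Lemma~\ref{design}. By homogeneity we may take $\sigma=\sqrt n$. Then
$\psi=s^{2}/M$ and $y=Y/\sqrt n=\beta^{*}+\varepsilon$. The condition $X\beta\in\sigma\cD$ reads
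$\beta\in\cD$.

\begin{proof}[Proof of Theorem \ref{mainthm} (ii)]
With $\lambda_0=4\sqrt{\log p}$, the constraints of Definition~\ref{spectral} are
$$
\|y-\beta\|_\infty\leq\lambda_0,\qquad\|W(y-\beta)\|_{\op}\leq4M^{7/4}\lambda_0 .
$$
They are always satisfied by $\beta=y$. Let $\Omega$ be the event that $\beta^{*}$ satisfies them.
The first one fails at $\beta^{*}$ with probability at most $2p^{-7}$.

The Gaussian vector $W\varepsilon$ has covariance at most $4pI$, and a standard Gaussian matrix of
order $\sqrt M$ has expected operator norm at most $2M^{1/4}$. So
$\E\|W\varepsilon\|_{\op}\leq4\sqrt p\,M^{1/4}=4M^{7/4}$. Moreover, $\|W\varepsilon\|_{\op}$ is a
$2\sqrt p$-Lipschitz function of $\varepsilon$, and
$4M^{7/4}+2\sqrt p\,\lambda_0\leq4M^{7/4}\lambda_0$. By Gaussian concentration, the second
constraint fails with probability at most $e^{-\lambda_0^{2}/2}=p^{-8}$. Thus
$\P(\Omega^{c})\leq3p^{-7}$.

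Let $\hat\beta$ be either estimator and $u=\hat\beta-\beta^{*}$. On $\Omega$ we have
$\|u\|_\infty\leq2\lambda_0$ and $\|\hat\beta\|_1\leq\|\beta^{*}\|_1$, whence
$$
\|u\|_1\leq2\sum_{j:\beta_j^{*}\neq0}|u_j|\leq4s\lambda_0,\qquad
\|u\|_2^{2}\leq8s\lambda_0^{2}\leq8\psi\lambda_0^{2}.
$$
Since $M^{3/2}\leq s$, Inequality \eqref{schatten} gives
$$
\|Wu\|_2\leq\|Wu\|_{S_{r^{*}}}\leq20\tau s\lambda_0 .
$$
For $\hat\beta^{Sp}$, we also have $\|Wu\|_{\op}\leq8M^{7/4}\lambda_0\leq20\tau s\lambda_0M^{-1/8}$.
Now $2-r^{*}=2\vartheta/(1+\vartheta)\geq8\vartheta/5$ and $M^{\vartheta}=t^{k}$. Therefore
$$
\|Wu\|_2^{2}\leq\|Wu\|_{S_{r^{*}}}^{r^{*}}\|Wu\|_{\op}^{2-r^{*}}
\leq(20\tau s\lambda_0)^{2}M^{-\vartheta/5}=(20\tau s\lambda_0)^{2}\,t^{-k/5}.
$$
In view of \eqref{gram} and of $\tau^{2}=(Ct)^{k}$, the loss on $\Omega$ obeys the two announced
bounds.

In all cases $\|u\|_2\leq\sqrt p\,\lambda_0+\|\varepsilon\|_2$, and the loss is at most
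$3p\|u\|_2^{2}$. By the Cauchy--Schwarz inequality, $\Omega^{c}$ contributes at most
$Cp^{2}(\log p)p^{-7/2}\leq C$ to the risk. This is absorbed in the bounds, as $\psi\geq1$.
\end{proof}

For the lower bound we use two classical Gaussian inequalities. Let $q\geq2$, and let
$\theta,\omega,\omega_1,\ldots,\omega_k$ be independent standard Gaussian vectors in $\R^{d}$.
Pisier's inequality \cite[Theorem 2.2]{Pis86} states that, for a $C^{1}$ function $\Phi$ with a
bounded gradient and $\E\Phi(\theta)=0$,
\begin{equation}
\label{pisier}
\E|\Phi(\theta)|^{q}\leq(\pi/2)^{q}\,\E|\langle\nabla\Phi(\theta),\omega\rangle|^{q}.
\end{equation}
Gaussian hypercontractivity gives, for every $T\in\R^{M}$,
\begin{equation}
\label{hyper}
\left(\E|\langle T,\omega_1\otimes\cdots\otimes\omega_k\rangle|^{q}\right)^{1/q}
\leq q^{k/2}\|T\|_2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{mainthm} (i)]
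Put $q=d^{1/16}$. For $d_0$ large, both $N$ and $p$ are at most $e^{qk/2}$. Let $\cD$ be given by
Lemma~\ref{reduction}. By Proposition~\ref{lift}, there are at most $6e^{qk/2}$ vectors $h_i$ of
norm at most $1$ such that
\begin{equation}
\label{inside}
\max_i|h_i'x|\leq\frac{c}{\sqrt{qk}}\quad\Longrightarrow\quad x\in\cD .
\end{equation}
We will find $\beta\in\cD\cap B_0(s)$ with $\|W\beta\|_2\geq s\,(t/100)^{k/2}/72$. By
Lemma~\ref{reduction} and \eqref{gram}, this proves (i).

\medskip\noindent{\it Step 1: a random vector that linear forms do not detect.}
Put $L=\sqrt t/5$. Choose an odd $C^{1}$ function $f$ with $|f'|\leq1$, such that $0\leq f\leq1$ on
$\R_{+}$, $f=0$ on $[0,L]$ and $f=1$ on $[L+2,\infty)$. Let $\theta_1,\ldots,\theta_k$ be
independent standard Gaussian vectors in $\R^{d}$, and define $v\in\R^{p}$ by
$$
v_j=\prod_{i=1}^{k}f(x_{ij}),\qquad x_{ij}=\frac{\langle a_j^{(i)},\theta_i\rangle}{\sqrt d}.
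$$
Fix $h$ with $\|h\|_2\leq1$. We apply \eqref{pisier} to $h'v$ in the variables
$\theta_1,\ldots,\theta_k$ in turn, conditionally on all the other variables. The $i$-th
application replaces $f(x_{ij})$ by $f'(x_{ij})\langle a_j^{(i)},\omega_i\rangle/\sqrt d$. At that
stage the expression is odd in $\theta_i$, so it is centered, as required. We obtain
$$
\E|h'v|^{q}\leq\left(\frac\pi2\right)^{kq}
\E\left|M^{-1/2}\langle W\tilde h,\omega_1\otimes\cdots\otimes\omega_k\rangle\right|^{q},
\qquad\tilde h_j=h_j\prod_{i=1}^{k}f'(x_{ij}).
$$
The vector $\tilde h$ does not depend on the $\omega_i$, and
$M^{-1/2}\|W\tilde h\|_2\leq2\sqrt{p/M}=2M$. By \eqref{hyper},
$(\E|h'v|^{q})^{1/q}\leq2M(\pi\sqrt q/2)^{k}$. Since $e\pi/2<5$ and $q^{k/2}=M^{1/32}$, Markov's
inequality gives
\begin{equation}
\label{tail}
\P\left(|h'v|>2\cdot5^{k}M^{33/32}\right)\leq e^{-qk}.
\end{equation}

\medskip\noindent{\it Step 2: choice of the $\theta_i$.}
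For a standard Gaussian variable $g$, we have
$\E|f(g)|\geq\P(|g|\geq L+2)=d^{-1/50+o(1)}$ as $d\to\infty$. This is at least $d^{-1/32}$ for
$d\geq d_0$. For each $j$, the variables $x_{1j},\ldots,x_{kj}$ are independent and standard
Gaussian. So $\E\|v\|_1\geq pM^{-1/32}$. As $\|v\|_1\leq p$, it follows that
$$
\P\left(\|v\|_1\geq\tfrac12pM^{-1/32}\right)\geq\tfrac12M^{-1/32}=\tfrac12d^{-k/32}.
$$
A chi-square tail bound gives $\P(\sum_i\|\theta_i\|_2^{2}>4kd)\leq e^{-kd/2}$. For $d_0$ large, we
have $6e^{-qk/2}+e^{-kd/2}<\frac12d^{-k/32}$ for every $k$. Using \eqref{tail} for each $h_i$, and
the inequality between arithmetic and geometric means, we can therefore fix the $\theta_i$ so that
$$
\|v\|_1\geq\tfrac12M^{95/32},\qquad\max_i|h_i'v|\leq2\cdot5^{k}M^{33/32},\qquad
\prod_{i=1}^{k}\|\theta_i\|_2\leq(4d)^{k/2}.
$$
Put $b=\alpha v$ with $\alpha=s/(2\|v\|_1)\leq M^{-35/32}$. Then $\|b\|_1=s/2$,
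$\|b\|_\infty\leq1$ and
$$
\max_i|h_i'b|\leq2\cdot5^{k}M^{-1/16}=2(5/q)^{k}.
$$
For $d_0$ large, this is at most $c/\sqrt{qk}$ for every $k$. So $b\in\cD$ by \eqref{inside}.

Let $w$ be the unit vector proportional to $\theta_1\otimes\cdots\otimes\theta_k$. If $b_j\neq0$,
then $|x_{ij}|\geq L$ for every $i$, and $b_j$ has the sign of $\prod_ix_{ij}$. Hence
\begin{equation}
\label{aligned}
\sgn(b_j)\langle W_j,w\rangle=\frac{d^{k/2}\prod_i|x_{ij}|}{\prod_i\|\theta_i\|_2}
\geq\left(\frac L2\right)^{k}=\left(\frac{t}{100}\right)^{k/2}
\qquad\text{whenever }b_j\neq0 .
\end{equation}

\medskip\noindent{\it Step 3: sparsification.}
Let $\|\cdot\|_{\cD}$ be the gauge of $\cD$. A symmetric slab containing $\cD$ has measure at least
$1/3$, so its half-width is at least $2/5$. The closure of $\cD$ thus contains the Euclidean ball
of radius $2/5$, and the gauge is a $5/2$-Lipschitz seminorm. By the Gaussian Poincar\'e
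inequality, $\|\varepsilon\|_{\cD}$ has variance at most $25/4$. It is at most $1$ with probability
at least $1/3$, so Chebyshev's inequality gives $\E\|\varepsilon\|_{\cD}\leq6$.

Let $\xi_1,\ldots,\xi_p$ be independent, with $\xi_j=\sgn(b_j)$ with probability $|b_j|$ and
$\xi_j=0$ otherwise. Then $\E\xi=b$, and two independent copies of $\xi_j$ differ by at most $1$.
Symmetrization, the contraction principle, and the comparison of Rademacher with Gaussian averages
\cite[Chapter 4]{LT91} give
$$
\E\|\xi-b\|_{\cD}\leq\sqrt{\pi/2}\;\E\|\varepsilon\|_{\cD}\leq8 .
$$
So $\|\xi\|_{\cD}\leq17$ with probability at least $1/2$. The variable $\|\xi\|_0$ has mean $s/2$
and variance at most $s/2$, so it lies in $[s/4,s]$ with probability at least $1-8/s>1/2$. Fix an
outcome with both properties and put $\beta=\xi/18$. Then $\beta\in\cD\cap B_0(s)$, and
\eqref{aligned} gives
$$
\|W\beta\|_2\geq\langle W\beta,w\rangle\geq\frac{s}{72}\left(\frac{t}{100}\right)^{k/2}.
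$$
This ends the proof of (i).
\end{proof}

\begin{proof}[Proof of Inequality \eqref{ratio} and of Corollary \ref{maincor}]
Since $\log p=3kt$, the bounds (i) and (ii) show that the ratio of the two risks is at least
$\delta^{2}(c\,t^{1/5})^{k}/(3kt)$. For $d_0$ large we have $c\,t^{1/30}\geq3$. As $3k\leq3^{k}$,
Inequality \eqref{ratio} follows.

For (a), fix $d\geq d_0$ with $d^{1/16}\geq6a\log d$, and let $k$ tend to infinity. Then
$p^{a}\leq\exp(kd^{1/16}/2)$ and $(\log d)^{k/6}=p^{\log\log d/(18\log d)}$. Any smaller positive
exponent can serve as $\kappa(a)$.

For (b), let $k$ be the smallest even integer with $k\geq6b+12$, so that $k\leq20b$, and let $d$
tend to infinity. Then $kd^{1/16}/2\geq p^{1/(48k)}\geq p^{1/(1000b)}$. Moreover,
$(\log d)^{k/6-1}\geq(\log p/(3k))^{b+1}$, which exceeds $\log^{b}p$ for large $d$.
\end{proof}

\subsection{Proof of Theorem \ref{walsh}}

By homogeneity we take $\sigma=1$. The radius of $\Theta$ is then $R=\sqrt p=\sqrt2\,Q$.

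\begin{proof}[Proof of (i)]
Let $E$ be a uniform random subspace of $\mathbb F_2^{2l}$ of dimension $l$. Then $E^{\perp}$ is
also uniform, and $H\mathbf 1_E=\mathbf 1_{E^{\perp}}$. So $v=(\mathbf 1_E,\mathbf 1_{E^{\perp}})$
satisfies $Xv=v$ and $\|v\|_1=\|v\|_2^{2}=2Q$.

Given that $E$ contains a subspace of dimension $\rho\leq l$, it contains a vector outside of that
subspace with probability $(Q-2^{\rho})/(Q^{2}-2^{\rho})\leq1/Q$. Hence, for $h\in\R^{Q^{2}}$ with
$\|h\|_2\leq1$ and any integer $q\geq1$,
$$
\E|h'\mathbf 1_E|^{q}\leq\sum_{u_1,\ldots,u_q}Q^{-\mathrm{rank}(u_1,\ldots,u_q)}
\prod_{i=1}^{q}|h_{u_i}| .
$$
We sum over $u_q$, then over $u_{q-1}$, and so on. At most $2^{i-1}$ values of $u_i$ lie in the
span of $u_1,\ldots,u_{i-1}$. By the Cauchy--Schwarz inequality, they contribute at most
$2^{(i-1)/2}$. The other values increase the rank and contribute at most $\|h\|_1/Q\leq1$.
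Therefore
$$
\E|h'\mathbf 1_E|^{q}\leq\prod_{i=1}^{q}\left(1+2^{(i-1)/2}\right)\leq2^{q+q^{2}/4},
\qquad\P\left(|h'\mathbf 1_E|>2^{q+1}\right)\leq2^{-3q^{2}/4}.
$$
The same holds for $E^{\perp}$.

Let $\cD$ be given by Lemma~\ref{reduction}, and let $h_1,\ldots,h_{3(N+p)}$ be given by
Proposition~\ref{lift}. Let $q$ be the smallest integer with $6(N+p)2^{-3q^{2}/4}<1$, so that
$q\leq C\sqrt{\log(N+p)}$. A union bound over the two halves of each $h_i$ gives a subspace $E$
with $\max_i|h_i'v|\leq2^{q+2}$. So $\beta=\alpha v$ belongs to $\cD\cap\Theta$ for
$\alpha=\exp(-C\sqrt{\log(N+p)})$, with $C$ large enough. As $X\beta=\beta$ and
$\|\beta\|_2^{2}=\alpha^{2}\sqrt{2p}$, Lemma~\ref{reduction} gives the result.
\end{proof}

\begin{proof}[Proof of (ii)]
The coordinates of $X^{-1}Y$ are Gaussian, with means $\beta_j^{*}$ and a common variance
$\nu^{2}\leq1$. The estimator soft-thresholds them at $\ell\nu$, with $\ell=2\sqrt{2\log(2p)}$. By
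the standard bound for soft thresholding \cite{DJ94}, the risk on the $j$-th coordinate is at most
$$
Ce^{-\ell^{2}/2}+\min\left\{(\beta_j^{*})^{2},1+\ell^{2}\right\}
\leq Ce^{-\ell^{2}/2}+|\beta_j^{*}|\sqrt{1+\ell^{2}} .
$$
It remains to sum over $j$.
\end{proof}

\begin{proof}[Proof of (iii)]
For the upper bound we use Maurey's sampling argument \cite{Pis81}. Let $K\geq1$ be an integer.
Every $b\in\Theta$ is the mean of a random vector with values in $\{0,\pm Re_1,\ldots,\pm Re_p\}$,
and the entries of $RJ$ are at most $\sqrt2$ in absolute value. By Hoeffding's inequality, some
average $\bar b$ of $K$ of these values satisfies
$$
\|J(b-\bar b)\|_\infty\leq\eta,\qquad\eta=C\sqrt{(\log p)/K}.
$$
So $\Theta$ is covered by at most $(2p+1)^{K}$ closed convex cells
$\{b\in\Theta:\|J(b-\bar b)\|_\infty\leq\eta\}$.

Put $\hat z=(I-\Pi)Y/\sqrt{2p-1}$ and
$\mathcal K=\{b\in\Theta:\|(I-\Pi)b-\hat z\|_2\leq1\}$. Since $I-\Pi$ has rank $p/2$, we have
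$\beta^{*}\in\mathcal K$ with probability at least $1-e^{-cp}$. For each cell that meets
$\mathcal K$, take the point of smallest norm in the intersection, and call $\mathcal N$ the set of
these points. Let $\hat\beta$ minimize $\|\Pi(Y-b)\|_2$ over $b\in\mathcal N$, with $\hat\beta=0$
if $\mathcal N$ is empty. The loss never exceeds $4p$, so the event
$\{\beta^{*}\notin\mathcal K\}$ contributes at most $C$ to the risk.

Assume that $\beta^{*}\in\mathcal K$. Let $b_0\in\mathcal N$ be the point taken in a cell that
contains $\beta^{*}$, and put $\Delta=\beta^{*}-b_0$. Since $I=J+2(I-\Pi)$,
$$
\|\Delta\|_2^{2}=\Delta'J\Delta+2\|(I-\Pi)\Delta\|_2^{2}
\leq\|\Delta\|_1\|J\Delta\|_\infty+8\leq4R\eta+8 .
$$
We have $\Pi Y=\Pi\beta^{*}+\Pi\varepsilon$, so the definition of $\hat\beta$ gives
$\|\Pi(\hat\beta-b_0)\|_2^{2}\leq2\langle\Delta+\varepsilon,\Pi(\hat\beta-b_0)\rangle$. With the
convention $0/0=0$, this yields
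$$
\|\Pi(\hat\beta-b_0)\|_2\leq2\|\Delta\|_2+2\max_{b\in\mathcal N}
\frac{|\langle\varepsilon,\Pi(b-b_0)\rangle|}{\|\Pi(b-b_0)\|_2}.
$$
The set $\mathcal N$ and the point $b_0$ are functions of $\hat z$, which is independent of
$\Pi\varepsilon$. Given $\hat z$, the maximum is over at most $(2p+1)^{K}$ absolute values of
standard Gaussian variables, so its mean square is at most $CK\log p$. Finally,
$\|(I-\Pi)(\hat\beta-b_0)\|_2\leq2$. Altogether,
$$
\E\|\hat\beta-\beta^{*}\|_2^{2}\leq C\left(\sqrt{\frac{p\log p}{K}}+K\log p\right),
$$
and we take $K=\lceil(p/\log p)^{1/3}\rceil$.

For the lower bound, let $L$ be the largest power of $2$ with $L^{3}\leq Q$. Take subspaces
$E_1\subset E_2\subset\mathbb F_2^{2l}$ with $|E_1|=Q/L$ and $|E_2|=QL$. Let $V$ be the space of
the vectors $(x,Hx)$, where $x$ is supported by $E_2$ and constant on the cosets of $E_1$. It has
dimension $L^{2}$, and $X$ is the identity on $V$. The vector $Hx$ is supported by $E_1^{\perp}$,
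so the elements of $V$ have at most $2QL$ nonzero entries. Hence $\Theta$ contains the Euclidean
ball of $V$ with squared radius $R^{2}/(2QL)=Q/L\geq L^{2}$. In an orthonormal basis of $V$, this
ball contains $\{-1,1\}^{L^{2}}$. Under the uniform prior on this cube, one observes $L^{2}$
independent signs in standard Gaussian noise. The Bayes risk is $cL^{2}\geq cp^{1/3}$, and this
ends the proof.
\end{proof}

\end{document}
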